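\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bfD}{\mathbf D}
\newcommand{\bfH}{\mathbf H}
\newcommand{\bfV}{\mathbf V}
\newcommand{\bfn}{\mathbf n}
\newcommand{\bfy}{\mathbf y}
\newcommand{\hy}{\widehat{\mathbf y}}
\newcommand{\clA}{\mathcal A}
\newcommand{\clB}{\mathcal B}
\newcommand{\clC}{\mathcal C}
\newcommand{\clG}{\mathcal G}
\newcommand{\clK}{\mathcal K}
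\newcommand{\clN}{\mathcal N}
\newcommand{\clP}{\mathcal P}
\newcommand{\clY}{\mathcal Y}
\newcommand{\clZ}{\mathcal Z}
\newcommand{\fkD}{\mathfrak D}
\newcommand{\fkL}{\mathfrak L}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Exact tracking by a single actuator]{Local exact tracking of almost every smooth Navier--Stokes flow by a single actuator under dynamic slip boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Navier--Stokes equations are considered in a smooth bounded domain of dimension two or three, under dynamic slip boundary conditions with positive friction. The control is one function of time multiplying one fixed actuator, which may be any square integrable field other than a gradient. For almost every smooth time-dependent target with bounded derivatives, in the sense of prevalence, it is shown that the linearized system is null controllable on every time interval and that nearby states of the nonlinear system are driven exactly onto the target. The cost in small time $T$ is at most $T^{-\kappa(T)}$, where $\kappa(T)\to\infty$ is prescribed and may diverge arbitrarily slowly. No smooth target admits a polynomial cost. The same actuator gives local stabilization at any prescribed exponential rate for an open dense set of targets.
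\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega\subset\bbR^d$, $d\in\{2,3\}$, be bounded, connected and smooth, with outward unit normal $\bfn$. We study the controlled flow
\begin{subequations}\label{nse}
\begin{align}
&\partial_t\bfy-\nu\Delta\bfy+\langle\bfy\cdot\nabla\rangle\bfy+\nabla p=\mathbf f+u(t)\Phi,\qquad\diver\bfy=0&&\text{in }\Omega,\\
&\beta\partial_t\bfy+\fkD\bfy+\nu\fkL\bfy=\mathbf g,\qquad\bfy\cdot\bfn=0&&\text{on }\partial\Omega.
\end{align}
\end{subequations}
Here $\nu,\beta>0$, the actuator $\Phi\in L^2(\Omega,\bbR^d)$ is fixed, and $u(t)\in\bbR$ is the input. The field $\fkL w$ is the tangential part of $(\nabla w+\iota(\nabla w)^\top)\bfn$, where $\iota=1,0,-1$ gives the Navier, Neumann and vorticity-type condition, respectively. The friction operator $\fkD$ is defined by a closed symmetric form on the space $L^2_\partial$ of square integrable tangent fields on $\partial\Omega$. We assume throughout that the form domain $\mathfrak V$ contains the smooth tangent fields and that
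\[
\langle\fkD\varphi,\varphi\rangle\ge\alpha\norm{\varphi}{L^2_\partial}^2,\qquad\alpha>0.
\]
This covers $\fkD=\alpha\mathbf 1$, with or without added surface diffusion.

\subsection{Exact tracking of a reference trajectory}
Let the target $\hy$ solve~\eqref{nse} with $u=0$. Priyasad and Rodrigues~\cite{PR} stabilize the flow globally to every target that is bounded in $W^{1,2}$. They place $d$ indicator actuators in each cell of a fine partition of $\Omega$, and the energy of the error decays at the rate $\beta^{-1}\alpha$ set by the wall. Their theorem must handle the worst target of a given size, and the time dependence of the target enters as a difficulty. We ask about the typical target instead.
\begin{quote}
\emph{How many of these actuators does a typical time-dependent target need, and how fast can it be reached?}
\end{quote}
For smooth targets and small errors, any one of the actuators is enough, and the error can be made to vanish in an arbitrarily short time. The motion of the target is essential: for the fluid at rest the linearized problem has no solution in any time.

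\subsection{On the literature}
Finite-dimensional stabilization to a nonstationary no-slip flow goes back to Barbu, Rodrigues and Shirikyan~\cite{BRS}. A semiglobal version for smooth targets is due to Huang, Huang, Liu and Zhuo~\cite[Thm.~1.2]{HHLZ}. In both works the convergence is exponential, and the actuators are chosen in terms of the rate. At rest, the number of actuators cannot be less than the multiplicity of any Stokes eigenvalue below the rate~\cite[Prop.~3.1]{HHLZ}. Azmi, Kunisch and Rodrigues~\cite{AKR} stabilize parabolic equations with one actuator, which has to move. Suitably designed finite families of actuators give approximate controllability on the torus; see Agrachev and Sarychev~\cite{AS} and, for localized actuators, Buffe, Duca and Parada~\cite{BDP}.

Exact controllability under the no-slip condition is known locally~\cite{FGIP,CL} and, since recently, globally~\cite{LLWZ,HLZZ}. The controls in these works are functions of both $t$ and $x$, also when they have only one nonzero component. For the Stokes system controlled from a subdomain, the optimal cost in time $T$ is of the form $\rme^{C/T}$~\cite{CSL}.

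Closest in spirit are results on linearizations along generic trajectories. For finite-dimensional systems they are due to Sontag~\cite{Son} and Coron~\cite{Cor}. Along randomly forced flows on the two-dimensional torus, approximate controllability of the linearization by a few Fourier modes underlies the works of Hairer and Mattingly~\cite{HM} and of Kuksin, Nersesyan and Shirikyan~\cite{KNS}. None of the above works gives null controllability of a linearized flow by finitely many fixed actuators.

\subsection{Contents}
Section~\ref{sec:main} states the results. Sections~\ref{sec:setting} and~\ref{sec:solutions} contain the functional setting and the estimates for solutions. Section~\ref{sec:nondeg} proves a nondegeneracy property of the convection term, which Section~\ref{sec:obs} turns into an observability inequality. The controls are constructed in Section~\ref{sec:control}, and sharpness is discussed in Section~\ref{sec:sharp}.

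\section{Tracking of Navier--Stokes flows by a single actuator}\label{sec:main}

\subsection{Novel contributions and technical approach}
Through the pressure, an actuator acts at once on the whole domain. Where this action meets a small oscillation of the target, it creates vorticity. A typical smooth target has faint oscillations at all places and on all scales of space and time, and these let one actuator do the work of many.

The proof has three parts. First, four applications of the convection term connect any actuator to any adjoint state that is not a rigid motion, with only polynomial losses. Second, wall friction prevents adjoint states from staying close to rigid motions. It follows that a small random oscillation of the target is likely to reveal a given adjoint state to the actuator. Third, a short time interval has room for many more independent trials than there are slowly decaying degrees of freedom, so that all states are revealed at once.

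Several tools are borrowed. Combining a net with small-ball probabilities is familiar from delay embeddings~\cite{SYC}; in~\cite{NV} the dynamics is perturbed while the observable is kept fixed. Pairs of waves that test the symmetric gradient of an adjoint state appear in~\cite{HHLZ,HLZZ}, in the manner of convex integration. We also use Dirichlet quotients~\cite{BT}, a sublevel set estimate from~\cite{CCW}, and the time iteration of Lebeau and Robbiano~\cite{LR}, surveyed in~\cite{Mar}.

\subsection{Main results}
\subsubsection{The actuators}
We treat a family of actuators simultaneously.
\begin{assumption}\label{ass:act}
The set $\clA\subset L^2(\Omega,\bbR^d)$ contains no gradient $\nabla p$, $p\in W^{1,2}(\Omega)$, and is a countable union of sets of finite upper box dimension.
\end{assumption}
Gradients must be excluded, since they only change the pressure. Any other single field forms an admissible set $\clA$. So does the family of all indicator actuators $1_\omega e$, where $e\in\bbR^d\setminus\{0\}$ and $\omega\Subset\Omega$ is a box or a ball. Indeed, this family is a locally H\"older image of a finite-dimensional set, and $1_\omega e$ is not orthogonal to a compactly supported solenoidal field equal to $e$ on $\omega$.

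\subsubsection{The targets}
Let $\clY$ be the Fr\'echet space of smooth fields $\hy$ on $[0,\infty)\times\overline\Omega$ that are bounded together with each derivative, solenoidal, and tangent to $\partial\Omega$. Every $\hy\in\clY$ is a free trajectory for suitable forces $(\mathbf f,\mathbf g)$, and these are the forces used in~\eqref{nse}. A Borel set $\clG\subset\clY$ is \emph{prevalent} if there is a random element $\mathbf z$ of a compact subset of $\clY$ with
\[
\bbP(\hy+\mathbf z\in\clG)=1\qquad\text{for every }\hy\in\clY.
\]
This is the usual meaning of ``almost every'' in infinite dimensions. Prevalent sets are dense~\cite{HSY}.

\subsubsection{Exact tracking and stabilizability}
Let $Y$ be the pair formed by the error $y=\bfy-\hy$ and its wall velocity. The energy space $\bfH$ and the form domain $\bfV$ are defined in Section~\ref{sec:setting}; for $\fkD=\alpha\mathbf 1$ the norm of $\bfV$ is equivalent to that of $W^{1,2}$. A solution is called strong if it is continuous with values in $\bfV$.

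Let $\clC(s,T)\in[0,\infty]$ be the least constant such that, in the system linearized at $\hy$, every $Y(s)\in\bfH$ is steered to $Y(s+T)=0$ by an input with $\norm{u}{L^2(s,s+T)}\le\clC(s,T)\norm{Y(s)}{\bfH}$. Null controllability means $\clC(s,T)<\infty$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:act} hold and let $\kappa\colon(0,1)\to(0,\infty)$ satisfy $\kappa(T)\to\infty$ as $T\to0$. There is a prevalent set $\clG\subset\clY$ with the following property. For every $\hy\in\clG$ and $\Phi\in\clA$ there is $T_0>0$ such that, for $0<T\le T_0$ and $0\le s\le1/T$:
\begin{enumerate}
\item[(i)] $\clC(s,T)\le T^{-\kappa(T)}$;
\item[(ii)] if $\norm{Y(s)}{\bfV}\le T^{\kappa(T)}$, there is an input with $\norm{u}{L^2(s,s+T)}\le T^{-\kappa(T)}\norm{Y(s)}{\bfV}$, vanishing after $s+T$, for which~\eqref{nse} has a unique strong solution on $[s,\infty)$, and
\[
\bfy(t)=\hy(t)\qquad\text{for all }t\ge s+T.
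\]
\end{enumerate}
\end{theorem}
Since $T$ may be decreased, null controllability of the linearization and local exact tracking hold on every time interval.

With the actuators of~\cite{PR} the conclusion becomes global. Replace $u\Phi$ by $\sum_{i=1}^mu_i\Phi_i$, and let $P$ be the orthogonal projection onto the span of the Helmholtz projections of the $\Phi_i$. Consider the condition
\begin{equation}\label{monot}
\norm{\nabla\hy+(\nabla\hy)^\top}{L^\infty}\norm{y}{L^2}^2\le\norm{Y}{\bfV}^2+2\lambda\norm{Py}{L^2}^2\qquad\text{for all }Y\in\bfV.
\end{equation}
By~\cite[Thm.~5.2]{PR}, it holds for the indicator actuators of that paper once the partition is fine enough and the gain $\lambda$ is large enough.

\begin{corollary}\label{cor:global}
Take $\kappa(T)=\log(1/T)$, $\hy\in\clG$ and $\Phi_1\in\clA$, and assume~\eqref{monot} for some $\lambda\ge0$. For every $Y(0)\in\bfH$ there are an input $u\in L^2((0,\infty),\bbR^m)$ and a corresponding weak solution with $\bfy(t)=\hy(t)$ for all $t\ge C\log(2+\norm{Y(0)}{\bfH})$, where $C$ is independent of $Y(0)$.
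\end{corollary}

Exponential stabilization by one actuator is also generic in the topological sense.
\begin{theorem}\label{th:stab}
Let $\Phi\in L^2(\Omega,\bbR^d)$ not be a gradient and let $\mu>0$. For every $\hy$ in an open dense subset of $\clY$ there are $C,\varrho>0$ and uniformly bounded linear operators $F_n\colon\bfH\to L^2(n,n+1)$, $n\ge0$, with the following property. If $\norm{Y(0)}{\bfV}\le\varrho$, then~\eqref{nse} with the feedback $u=F_nY(n)$ on $(n,n+1)$ has a global strong solution, and $\norm{Y(t)}{\bfV}\le C\rme^{-\mu t}\norm{Y(0)}{\bfV}$.
\end{theorem}

The last result shows that in Theorem~\ref{th:main}(i) the function $\kappa$ cannot be bounded, and that ``almost every'' can be replaced neither by ``every'' nor, in general, by ``Baire generic''.
\begin{theorem}\label{th:sharp}
Let $\Phi\in L^2(\Omega,\bbR^d)$.
\begin{enumerate}
\item[(i)] For all $\hy\in\clY$, $s\ge0$ and $m\in\mathbb N$, we have $T^m\clC(s,T)\to\infty$ as $T\to0$.
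\item[(ii)] For $\hy=0$ we have $\clC(s,T)=\infty$ for all $s,T$.
\item[(iii)] Let $\Omega$ be the unit disk, $\fkD=\alpha\mathbf 1$, and $\Phi=1_\omega e$ with $\omega$ a concentric disk. Then the targets with $\clC(s,T)<\infty$ for some $s,T$ form a meagre subset of $\clY$.
\end{enumerate}
\end{theorem}

\section{Mathematical setting}\label{sec:setting}
\subsection{The extended Stokes operator}
Let $H\subset L^2(\Omega,\bbR^d)$ be the space of solenoidal fields tangent to $\partial\Omega$, and let $V_0=H\cap W^{1,2}_0$. The Helmholtz projection $\Pi$ onto $H$ is bounded on $W^{1,4}$ and on each $W^{m,2}$. We write $(\cdot,\cdot)$ for the product of $L^2(\Omega)$, and
\[
\bfD v\coloneqq\nabla v+(\nabla v)^\top,\qquad\Omega_\rho\coloneqq\{x\in\Omega\mid\dist(x,\partial\Omega)>\rho\}.
\]
We use the Hilbert spaces
\begin{align*}
\bfH&\coloneqq H\times L^2_\partial,&\norm{(v,\psi)}{\bfH}^2&\coloneqq\norm{v}{L^2}^2+\beta\norm{\psi}{L^2_\partial}^2,\\
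\bfV&\coloneqq\{(v,\psi)\in(H\cap W^{1,2})\times\mathfrak V\mid v|_{\partial\Omega}=\psi\},&\norm{(v,\psi)}{\bfV}^2&\coloneqq\nu(\nabla v+\iota(\nabla v)^\top,\nabla v)+\langle\fkD\psi,\psi\rangle.
\end{align*}
A field $g\in H$ is identified with $(g,0)\in\bfH$. The first components of $Y$ and $U$ are always denoted by $y$ and $v$.

The first term in $\norm{\cdot}{\bfV}^2$ is nonnegative, and $((\nabla v)^\top,\nabla v)=-\int_{\partial\Omega}v\cdot(\nabla\bfn)v$. Since $\alpha>0$, the Friedrichs and trace inequalities give
\begin{equation}\label{coerc}
\norm{v}{W^{1,2}}\le C\norm{U}{\bfV},\qquad\norm{U}{\bfH}^2\le C\norm{v}{L^2}\norm{v}{W^{1,2}},\qquad U\in\bfV.
\end{equation}
Moreover $V_0\subset\bfV$ and, for each value of $\iota$,
\begin{equation}\label{interior-form}
(U,\zeta)_\bfV=\nu(\nabla v,\nabla\zeta)=\nu(\bfD v,\nabla\zeta),\qquad U\in\bfV,\quad\zeta\in V_0.
\end{equation}
The embedding $\bfV\subset\bfH$ is compact by~\eqref{coerc}. It is dense, since $V_0$ is dense in $H$ and smooth tangent fields on $\partial\Omega$ have solenoidal extensions. Hence the product of $\bfV$ defines a self-adjoint operator $A$ in $\bfH$, with eigenvalues $0<\gamma_1\le\gamma_2\le\dots\to\infty$.

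\subsection{The error system and its adjoint}
With $\phi\coloneqq\Pi\Phi$, the error solves
\begin{equation}\label{error}
\dot Y+AY+B(t)Y+\clN(Y)=u\phi,
\end{equation}
where $B(t)Y=\Pi(\langle\hy\cdot\nabla\rangle y+\langle y\cdot\nabla\rangle\hy)$ and $\langle\clN(Y),U\rangle=(\langle y\cdot\nabla\rangle y,v)$. The linearized system is obtained by dropping $\clN$. Let $S(t,t')$ be its evolution operator. Integration by parts gives $(B(t)Y,U)_\bfH=-(Y,L_{\hy(t)}U)_\bfH$, where
\[
L_zU=L_zv\coloneqq\Pi((\bfD v)z)\in H.
\]
Thus $U(s)=S(t_1,t_1-s)^*U(0)$ solves the adjoint system
\begin{equation}\label{adj}
\dot U+AU=L_{b(s)}U,\qquad b(s)\coloneqq\hy(t_1-s),
\end{equation}
whose evolution operator we denote by $R(s,s')$.

\subsection{Constants}
From now on targets range in a bounded set $\clB\subset\clY$, and $\phi$ ranges in a compact set $\clK\subset H\setminus\{0\}$ of finite upper box dimension. Constants $C$, and the thresholds implied by ``small'' and ``large'', may depend on $\clB$, $\clK$ and $\Omega,\nu,\beta,\fkD$. The exponents $c,c_0,c_1,\dots$ are positive integers that depend on none of these. Both $C$ and $c$ may change from line to line.

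\begin{remark}\label{rem:static}
In the proofs of Theorems~\ref{th:main} and~\ref{th:stab}, the boundary condition enters only through~\eqref{coerc} and~\eqref{interior-form}, and targets are perturbed only by fields vanishing on $\partial\Omega$. Taking $\bfH=H$, both theorems therefore hold also for static slip ($\beta=0$, $\alpha>0$). They hold for the no-slip condition as well, with $\bfV=V_0$ and with $\clY$ restricted to fields vanishing on $\partial\Omega$.
\end{remark}

\section{Existence and properties of solutions}\label{sec:solutions}
\subsection{Basic estimates}
The operators $B(t)$ and $L_{b(s)}$ are uniformly bounded from $\bfV$ to $\bfH$. So the linear systems are well posed, have maximal $L^2$ regularity for data in $\bfV$, and depend continuously on the target. For $0<h\le1$ and $R=R(s+h,s)$, Duhamel's formula gives
\begin{equation}\label{basic}
\norm{RU}{\bfH}+h^{1/2}\norm{RU}{\bfV}\le C\norm{U}{\bfH},\qquad\norm{RU}{\bfV}+h^{-1/2}\norm{RU-U}{\bfH}\le C\norm{U}{\bfV},
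\end{equation}
and the same bounds hold for $S$.

Let $A_0$ be the no-slip Stokes operator, with domain $V_0\cap W^{2,2}$. By~\cite{FM}, the domain of $A_0^{1/8}$ is $H\cap W^{1/4,2}$. Hence, for $g\in H\cap W^{1,2}$ and $0<\eps\le1$, the field $g_\eps=(1+\eps A_0)^{-1}g\in V_0$ satisfies
\begin{equation}\label{approx}
\norm{g-g_\eps}{L^2}+\eps^{1/2}\norm{g_\eps}{W^{1,2}}\le C\eps^{1/8}\norm{g}{W^{1,2}},\qquad\norm{g_\eps}{W^{2,2}}\le C\eps^{-1}\norm{g}{L^2}.
\end{equation}
Taking $\eps=h$ and using~\eqref{basic}, we get
\begin{equation}\label{incompatible}
\norm{R(s+h,s)g-g}{\bfH}\le Ch^{1/8}\norm{g}{W^{1,2}},\qquad g\in H\cap W^{1,2}.
\end{equation}

\begin{lemma}\label{lem:nonlin}
Let $Y^{\rm lin}$ solve the linearized system on an interval of length at most $1$, with $\varrho\coloneqq\sup\norm{Y^{\rm lin}}{\bfV}$ small. Then~\eqref{error}, with the same input and initial state, has a strong solution with $\sup\norm{Y-Y^{\rm lin}}{\bfV}\le C\varrho^2$. Strong solutions are unique.
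\end{lemma}
\begin{proof}
We have $|(\langle y\cdot\nabla\rangle y',v)|\le\norm{y}{L^6}\norm{\nabla y'}{L^2}\norm{v}{L^3}$ and $\norm{v}{L^3}^2\le C\norm{U}{\bfH}\norm{U}{\bfV}$. By duality,
\[
\norm{\rme^{-tA}(\clN(Y)-\clN(Y'))}{\bfV}\le Ct^{-3/4}(\norm{Y}{\bfV}+\norm{Y'}{\bfV})\norm{Y-Y'}{\bfV}.
\]
Apply the contraction principle to Duhamel's formula for $Y-Y^{\rm lin}$, with an exponential weight in time to absorb $B$. Uniqueness follows from the same bound.
\end{proof}

\begin{lemma}\label{lem:interior}
Solutions of~\eqref{adj} are smooth in $x\in\Omega$ for $s>0$. For $1\le m\le8$ and $s,\rho\in(0,1]$,
\begin{align}
\norm{v(s)}{W^{m,2}(\Omega_\rho)}&\le C(\rho s)^{-c}\norm{U(0)}{\bfH},\label{smoothing}\\
\norm{v(s)}{W^{m,2}(\Omega_\rho)}&\le C\rho^{-c}\bigl(\norm{U(0)}{\bfH}+\norm{v(0)}{W^{m,2}(\Omega_{\rho/2})}\bigr).\label{propagation}
\end{align}
\end{lemma}
\begin{proof}
The energy estimate bounds $v$ in $L^\infty L^2\cap L^2W^{1,2}$. By~\eqref{interior-form}, the vorticity $\varpi=\curl v$ solves $(\partial_s-\nu\Delta)\varpi=\curl((\bfD v)b)$. Let $\theta$ be a cut-off with compact spatial support in $\Omega$, and suppose that $v$ is bounded in $L^2W^{n+1,2}$ near that support, $n\ge0$. Then $(\partial_s-\nu\Delta)(\theta\varpi)$ is bounded in $L^2W^{n-1,2}(\bbR^d)$. The energy estimate for the heat equation bounds $\theta\varpi$ in $L^\infty W^{n,2}\cap L^2W^{n+1,2}$, given its initial value in $W^{n,2}$. Since $-\Delta v=\curl\varpi$, this bounds $v$ in $L^\infty W^{n+1,2}\cap L^2W^{n+2,2}$ on a smaller set.

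Iterate with nested cut-offs, vanishing near the initial time for~\eqref{smoothing} and independent of time for~\eqref{propagation}. Each step costs a fixed power of $(\rho s)^{-1}$ or of $\rho^{-1}$, respectively.
\end{proof}

\subsection{Slowly decaying adjoint states}
For a nonzero solution of~\eqref{adj} put $Q=\norm{U}{\bfV}^2/\norm{U}{\bfH}^2$ and $X=AU-QU$. Then $\frac12\dot Q\norm{U}{\bfH}^2=-\norm{X}{\bfH}^2+(L_bU,X)_\bfH\le\frac14\norm{L_bU}{\bfH}^2$. Together with the energy identity, this gives
\begin{equation}\label{quotient}
\dot Q\le CQ,\qquad-2Q-C\le\tfrac{\rmd}{\rmd s}\log\norm{U}{\bfH}\le-\tfrac12Q+C.
\end{equation}
In particular, $R(s,s')$ is injective.

\begin{lemma}\label{lem:slow}
For small $\tau=2^{-j}$, let $\Sigma$ be the set of unit vectors of $\bfH$ of the form $R(\tau/2,0)U$ with $\norm{U}{\bfH}\le\rme^{2/\tau}$. Then $\Sigma$ is bounded by $C/\tau$ in $\bfV$, and lies within distance $\rme^{-2/\tau}$ of a subspace of $\bfH$ of dimension at most $\tau^{-11}$.
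\end{lemma}
\begin{proof}
By~\eqref{quotient}, $\int_0^{\tau/2}Q\le C/\tau$ and then $Q(\tau/2)\le C/\tau^2$. This is the first claim.

Let $P_\gamma$ be the spectral projection of $A$ onto $[0,\gamma]$, with $\gamma=\tau^{-3}$. On its range, \eqref{coerc} gives $\norm{v}{W^{1,2}}\le C\gamma\norm{v}{L^2}$. By Weyl's bound for the Neumann Laplacian, its rank is at most $C\gamma^d\le C\tau^{-9}$. Write $R(\tau/2,0)$ as a product of $4/\tau$ evolution operators $R_i$ over intervals of length $\tau^2/8$. By~\eqref{basic}, each $(1-P_\gamma)R_i$ has norm at most $C\tau^{1/2}\le\rme^{-1}$, so their product has norm at most $\rme^{-4/\tau}$. By telescoping, it differs from $R(\tau/2,0)$ by an operator of rank at most $C\tau^{-10}$.
\end{proof}

\subsection{Wall friction excludes rigid motions}
Every $L_z$ annihilates the rigid motions, and $H$ contains such motions when $\Omega$ is, for example, a disk. The next lemma deals with this.
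\begin{lemma}\label{lem:rigid}
Let $\delta$ be small, and let $U$ solve~\eqref{adj} on an interval of length $\delta$, with $\frac12\le\norm{U}{\bfH}\le2$ and $\norm{U}{\bfV}\le\delta^{-1}$. Put $\rho=\delta^{440}$. Then $|\bfD v(s,x)|\ge\rho$ for some $s$ in the interval and some $x\in\Omega_\rho$.
\end{lemma}
\begin{proof}
Let the interval be $[0,\delta]$, and suppose that $\norm{\bfD v(s)}{L^{4/3}}\le\delta^{107}$ for all $s\in(0,\delta]$. Put $g=v(\delta)-v(0)$ and $\eps=\delta^{96}$. Testing~\eqref{adj} with $g_\eps$, and using~\eqref{interior-form} and~\eqref{approx}, we find
\[
\norm{g}{L^2}^2=(g,g-g_\eps)+(g,g_\eps)\le C\eps^{1/8}\delta^{-1}+C\delta^{107}\norm{g_\eps}{W^{1,4}}\le C\delta^{11}.
\]
By~\eqref{coerc}, $\norm{U(\delta)-U(0)}{\bfH}^2\le C\delta^{9/2}\le\delta^4$. The energy identity now gives
\[
4\delta^2\ge\norm{U(0)}{\bfH}^2-\norm{U(\delta)}{\bfH}^2=2\int_0^\delta\Bigl(\norm{U}{\bfV}^2-((\bfD v)b,v)\Bigr)\rmd s\ge\tfrac12\gamma_1\delta-C\delta^{107},
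\]
which is false for small $\delta$. Hence $\norm{\bfD v(s)}{L^{4/3}}>\delta^{107}$ for some $s>0$. By H\"older's inequality, the layer $\Omega\setminus\Omega_\rho$ contributes at most $C\rho^{1/4}\delta^{-1}=C\delta^{109}$ to this norm, and the claim follows.
\end{proof}

\section{Nondegeneracy of the iterated convection}\label{sec:nondeg}
\subsection{Wave packets}
Let $f\in\bbR^d$ and the symmetric matrix $D$ be nonzero. There is a unit vector $e$, not parallel to $f$, with $e\cdot De\ne0$, and then a unit vector $k\perp e$ with $f\cdot k\ne0$. By compactness we can fix a finite set $\clP$ of orthonormal pairs such that, for all $f$ and all symmetric $D$,
\begin{equation}\label{pairs}
|f|\,|D|\le C\max_{(k,e)\in\clP}|(f\cdot k)(e\cdot De)|.
\end{equation}
Fix a radial $\chi_0\in C_c^\infty(B(0,1))$ with $\int\chi_0^2=1$. Given $(k,e)\in\clP$, $N\ge1$ and a ball $B(x_0,2r)\subset\Omega$ with $r\le1$, put $\chi=\chi_0((\cdot-x_0)/r)$ and define real solenoidal fields $z,z'$ by
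\begin{equation}\label{packet}
z+\rmi z'\coloneqq(\rmi N)^{-1}\bigl(e\,\langle k\cdot\nabla\rangle-k\,\langle e\cdot\nabla\rangle\bigr)\bigl(\chi\rme^{\rmi Nk\cdot x}\bigr).
\end{equation}
Let $\clZ_J$ consist of all such $z,z'$ with $x_0\in2^{-J}\mathbb Z^d$ and $r^{-1},N\in\{1,2,4,\dots,2^J\}$. These sets increase with $J$, and $\#\clZ_J\le C2^{(d+1)J}$. With $\rho=2^{-J}$, each $z\in\clZ_J$ is supported in $\Omega_\rho$ and satisfies
\begin{equation}\label{packet-bounds}
\norm{z}{C^m}\le C_m\rho^{-m-1},\qquad\norm{L_zv}{W^{m,2}(\Omega)}\le C_m\rho^{-m-1}\norm{v}{W^{m+1,2}(\Omega_\rho)}.
\end{equation}

\begin{theorem}\label{th:nondeg}
Let $\delta=2^{-J}$ be small, $\phi\in\clK$ and $v\in C^\infty(\Omega,\bbR^d)$. Suppose that, for some ball $B(x_1,\delta)\subset\Omega$,
\[
|\bfD v(x_1)|\ge\delta,\qquad\norm{v}{C^3(B(x_1,\delta))}\le\delta^{-1}.
\]
Then there are $z_1,\dots,z_4\in\clZ_{24J}$ with $|(\phi,L_{z_4}L_{z_3}L_{z_2}L_{z_1}v)|\ge2$.
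\end{theorem}
The proof, in Section~\ref{ss:proof-nondeg}, rests on two lemmas.

\subsection{Auxiliary results}
\begin{lemma}\label{lem:pair}
Let $z,z'$ be as in~\eqref{packet}, let $f\in H$, and let $v$ be smooth on $\overline B(x_0,r)$. Then
\[
\Bigl|\frac1N(f,L_{z'}L_zv)+\int\chi^2\sin^2(Nk\cdot x)\,(f\cdot k)(e\cdot(\bfD v)e)\,\rmd x\Bigr|\le\frac{C}{Nr^4}\norm{f}{L^2}\norm{v}{C^3(B(x_0,r))}.
\]
\end{lemma}
\begin{proof}
Write $E=\rme^{\rmi Nk\cdot x}$ and $q_\perp=q-(q\cdot k)k$. For $q\in C_c^\infty(\Omega,\mathbb C^d)$, compare $(q\cdot k)kE$ with the gradient $(\rmi N)^{-1}\nabla((q\cdot k)E)$, and $q_\perp E$ with the solenoidal field $(\rmi N)^{-1}\diver((q\otimes k-k\otimes q)E)$. Both differences are $N^{-1}E$ times first derivatives of $q$. Hence
\[
\norm{\Pi(qE)-q_\perp E}{W^{1,2}}\le C\norm{q}{C^2}.
\]
Now $z+\rmi z'=q_0E$, where $|q_0-\chi e|\le C/(Nr)$ and $\norm{q_0}{C^2}\le Cr^{-3}$. Take $q=(\bfD v)q_0$ and put $w=((\bfD v)e)_\perp$. Taking real parts, we obtain
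\[
\norm{\bfD L_zv+N\chi\sin(Nk\cdot x)(w\otimes k+k\otimes w)}{L^2}\le Cr^{-3}\norm{v}{C^3(B(x_0,r))}.
\]
Multiply by $z'=\chi e\sin(Nk\cdot x)+O(1/(Nr))$ and pair with $f$. The claim follows from $(w\otimes k+k\otimes w)e=(e\cdot(\bfD v)e)k$.
\end{proof}

The second lemma says that two interactions carry any actuator, through the pressure, to any point of $\overline\Omega$.
\begin{lemma}\label{lem:pressure}
Let $\phi_*\in H\setminus\{0\}$ and $x_*\in\overline\Omega$. There are $z_3,z_4\in\bigcup_J\clZ_J$, a closed ball $B_*\subset\Omega\setminus\{x_*\}$ and a bounded linear map $\phi\mapsto f_\phi$ from $H$ to $H\cap C^1(\overline\Omega)$, such that $f_{\phi_*}(x_*)\ne0$ and
\begin{equation}\label{transfer}
(\phi,L_{z_4}L_{z_3}\Pi g)=(f_\phi,g)\qquad\text{for all }\phi\in H,\quad g\in C_c^\infty(\Omega\setminus B_*,\bbR^d).
\end{equation}
\end{lemma}
\begin{proof}
Fix a unit vector $\mathbf t$, tangent to $\partial\Omega$ if $x_*\in\partial\Omega$, and set $\ell(g)=\mathbf t\cdot(\Pi g)(x_*)$ for $g\in C^\infty(\overline\Omega,\bbR^d)$. On the connected set $\Omega\setminus\{x_*\}$, the distribution $\ell$ annihilates both gradients and solenoidal test fields. It is therefore given there by a field $w$ with $\diver w=0$ and $\curl w=0$, which is harmonic and analytic.

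We claim that $\bfD w\not\equiv0$. Otherwise $w$ is a constant vector. By local regularity for the Neumann problem, $\ell$ is $L^2$-continuous on the fields vanishing in a given neighborhood of $x_*$. Hence $\ell(g)=(w,g)$ whenever $g$ vanishes near $x_*$. Since $\ell$ is continuous on $W^{1,4}$, a cut-off argument extends this identity to all smooth $g$ with $g(x_*)=0$. Thus
\[
\ell(g)=(w,g)+w'\cdot g(x_*)
\]
for some $w'\in\bbR^d$. Testing with the gradient of $N^{-1}\sin(Nw'\cdot(x-x_*))$ and letting $N\to\infty$ gives $w'=0$. Constants are gradients, so $\ell$ vanishes on all smooth $g\in H$. This is absurd, since such a field can take the value $\mathbf t$ at $x_*$.

By analyticity, $\bfD w\ne0$ almost everywhere. By~\eqref{pairs}, for some $(k,e)\in\clP$ the function $G=(\phi_*\cdot k)(e\cdot(\bfD w)e)$ is a nonzero element of $L^1_{\rm loc}(\Omega\setminus\{x_*\})$. Its mollifications are continuous and converge to it. Hence $\int\chi^2G\ne0$ for some dyadic $r$ and $x_0$ with $B_*\coloneqq\overline B(x_0,3r)\subset\Omega\setminus\{x_*\}$. Put $(z_3,z_4)=(z,z')$ and
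\[
\Lambda_\phi(v)\coloneqq(\phi,L_{z_4}L_{z_3}v).
\]
By Lemma~\ref{lem:pair} and the Riemann--Lebesgue lemma, we can fix a large dyadic $N$ with $\Lambda_{\phi_*}(w)\ne0$.

The distribution $\Lambda_\phi$ is supported in $B(x_0,r)$, and $|\Lambda_\phi(v)|\le C\norm{\phi}{L^2}\norm{v}{C^2(B(x_0,r))}$. Let $\eta=r^{-d}\chi_0^2(\cdot/r)$ and $f_\phi=\Pi(\eta*\Lambda_\phi)$. By the mean value property, $\Lambda_\phi(v)=(\eta*\Lambda_\phi,v)$ for every $v$ harmonic in the interior of $B_*$. The choice $v=\Pi g$ gives~\eqref{transfer}. The choice $v=w$ gives $\mathbf t\cdot f_{\phi_*}(x_*)=\ell(\eta*\Lambda_{\phi_*})=\Lambda_{\phi_*}(w)\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:nondeg}}\label{ss:proof-nondeg}
By compactness of $\clK\times\overline\Omega$, finitely many of the choices in Lemma~\ref{lem:pressure} suffice to ensure that each $(\phi,x_1)$ has one with
\[
|f_\phi(x_1)|\ge C^{-1},\qquad\norm{f_\phi}{C^1}\le C,\qquad\dist(x_1,B_*)\ge C^{-1}.
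\]
For large $J$ the corresponding $z_3,z_4$ belong to $\clZ_J$, and $B(x_1,\delta)$ does not meet $B_*$.

By~\eqref{pairs}, choose $(k,e)\in\clP$ so that $G=(f_\phi\cdot k)(e\cdot(\bfD v)e)$ satisfies $|G(x_1)|\ge\delta/C$. Let $r=\delta^3$ and $N=\delta^{-24}$, let $x_0\in r\mathbb Z^d$ be nearest to $x_1$, and put $(z_1,z_2)=(z,z')$. On $B(x_0,r)$ we have $|G-G(x_1)|\le C\delta^2$. Also $\int\chi^2\sin^2(Nk\cdot x)\ge r^d/4$, since $Nr$ is large. So in Lemma~\ref{lem:pair} the integral has modulus at least $\delta^{10}/C$, while the error is at most $C\delta^{11}$. By~\eqref{transfer} with $g=(\bfD L_{z_1}v)z_2$,
\[
|(\phi,L_{z_4}L_{z_3}L_{z_2}L_{z_1}v)|=|(f_\phi,L_{z_2}L_{z_1}v)|\ge N\delta^{10}/C\ge2.
\]
This proves the theorem.\qed

\section{Observability along randomly perturbed targets}\label{sec:obs}
\subsection{The random perturbation}
Fix $\sigma\in C_c^\infty(0,1)$ with $\sigma\ge0$ and $\int\sigma=1$. Fix amplitudes
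\begin{equation}\label{ampl}
a_J\coloneqq2^{-J\vartheta_J},\qquad\text{where}\quad\vartheta_1=1,\quad\vartheta_J\le\vartheta_{J+1}\le\vartheta_J+1,\quad\vartheta_J\to\infty.
\end{equation}
Constants $C$ and thresholds may depend on this sequence as well. A \emph{block of level $J$} is a field
\begin{equation}\label{block}
a_J\sum_{l\ge0}\sum_{z\in\clZ_J}\xi_{l,z}\,\sigma(2^Jt-l)\,z(x),\qquad\xi_{l,z}\in[-1,1].
\end{equation}
Its $C^m$ norm in $(t,x)$ is at most $C_ma_J2^{(m+d+2)J}$, which is summable in $J$ for every $m$. In particular, the targets perturbed by blocks stay in a fixed bounded subset of $\clY$, and the estimates of Section~\ref{sec:solutions} hold uniformly in the coefficients.

\begin{theorem}\label{th:obs}
There is an absolute integer $c_*$ such that the following holds for large $j$, with
\[
\tau=2^{-j},\qquad J=c_*j,\qquad K_j\coloneqq(a_J2^{-J})^{-48}.
\]
Let $I=[t_0,t_1]$, with $t_0\in\tau\mathbb N_0$ and $t_1=t_0+\tau$. Add to a target in $\clB$ a block of level $J$ whose coefficients are independent and uniform on $[-1,1]$ for the terms supported in $[t_0,t_0+\tau/2]$, and zero otherwise. With probability at least $1-\rme^{-1/\tau}$, the resulting target satisfies
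\begin{equation}\label{obs}
\norm{S(t_1,t_0)^*U}{\bfH}^2\le K_j^2\int_I(\phi,S(t_1,t)^*U)_\bfH^2\,\rmd t+\rme^{-2/\tau}\norm{U}{\bfH}^2\quad\text{for all }U\in\bfH,\ \phi\in\clK.
\end{equation}
\end{theorem}

\subsection{Auxiliary estimates}
\begin{lemma}\label{lem:freeze}
Let $z_1,\dots,z_4\in\clZ_n$, $\rho=2^{-n}$, and $\Theta=\norm{U}{\bfV}+\norm{v}{W^{8,2}(\Omega_{\rho/4})}$. If $s_0\le s_1\le\dots\le s_5\le s_0+h$ and $h\le1$, then
\[
\norm{R(s_5,s_4)L_{z_4}R(s_4,s_3)\cdots L_{z_1}R(s_1,s_0)U-L_{z_4}L_{z_3}L_{z_2}L_{z_1}U}{\bfH}\le C\Theta\rho^{-c}h^{1/16}.
\]
\end{lemma}
\begin{proof}
Put $G_0=U$, $G_i=L_{z_i}R(s_i,s_{i-1})G_{i-1}$ and $E_i=(R(s_{i+1},s_i)-1)G_i$. The difference to be estimated is $\sum_{i=0}^4L_{z_4}\cdots L_{z_{i+1}}E_i$.

By~\eqref{propagation}, \eqref{packet-bounds} and induction, the fields $G_i$, $i\ge1$, are bounded by $C\Theta\rho^{-c}$ in $W^{8-i,2}(\Omega)$. The first component of $E_i$, $i\ge0$, has the same bound in $W^{8-i,2}(\Omega_{\rho/2})$. By~\eqref{basic} for $i=0$ and~\eqref{incompatible} for $i\ge1$, we have $\norm{E_i}{\bfH}\le C\Theta\rho^{-c}h^{1/8}$. After multiplication by a cut-off, interpolation bounds the first component of $E_i$ by $C\Theta\rho^{-c}h^{1/16}$ in $W^{4-i,2}(\Omega_\rho)$. Now apply~\eqref{packet-bounds}.
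\end{proof}

The next lemma is a crude case of the estimates in~\cite{CCW}.
\begin{lemma}\label{lem:sublevel}
Let $F$ be real and smooth on $[-1,1]^4$, with $|\partial_1\partial_2\partial_3\partial_4F|\ge\eta>0$. If $\xi$ is uniform on the cube, then $\bbP(|F(\xi)|\le\eps)\le2(\eps/\eta)^{1/64}$.
\end{lemma}
\begin{proof}
Call this probability $q$, and let $\xi'$ be an independent copy of $\xi$. By the Cauchy--Schwarz inequality, applied once in each variable, with probability at least $q^{16}$ we have $|F|\le\eps$ at all sixteen vertices of the box with opposite corners $\xi,\xi'$. In that event, integrating the mixed derivative over the box gives $\eta\prod_i|\xi_i-\xi_i'|\le16\eps$, so $|\xi_i-\xi'_i|\le2(\eps/\eta)^{1/4}$ for some $i$. Hence $q^{16}\le8(\eps/\eta)^{1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:obs}}
Put $h=2^{-J}=\tau^{c_*}$ and $\eps=(a_Jh)^{16}$, so that $K_j=\eps^{-3}$. The exponents $c,c_0,c_1$ below do not depend on $c_*$, which is chosen after them. We use the reversed time $s=t_1-t\in[0,\tau]$ of~\eqref{adj}. The perturbation vanishes for $s\le\tau/2$, so the set $\Sigma$ of Lemma~\ref{lem:slow} is not random.

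In Steps 1--3 we fix $(U_*,\phi)\in\Sigma\times\clK$ and consider $U(s)=R(s,\tau/2)U_*$. Divide $[\tau/2,\tau]$ into slots $[r_i,r_{i+1}]$ of length $4h$. Let $\mathcal F_i$ be the $\sigma$-algebra generated by the coefficients of the terms supported in $s\le r_i$. Then $U(r_i)$ is $\mathcal F_i$-measurable.

\emph{Step 1: every realization has many active slots.}
By Lemma~\ref{lem:slow} and~\eqref{basic}, on $[\tau/2,\tau]$ we have
\begin{equation}\label{holder}
\norm{U(s)}{\bfV}\le C\tau^{-1},\qquad\norm{U(s)-U(s')}{\bfH}\le C\tau^{-1}|s-s'|^{1/2}.
\end{equation}
By~\eqref{smoothing}, for all $\rho\in(0,1]$,
\begin{equation}\label{poly}
\norm{v(s)}{W^{8,2}(\Omega_\rho)}\le C(\rho\tau)^{-c},\qquad s\ge\tau/2+\tau^3.
\end{equation}
By~\eqref{holder}, Lemma~\ref{lem:rigid} applies on $[\tau/2+\tau^3,\tau/2+2\tau^3]$, and it gives a time $s_*$ in this interval. By~\eqref{poly} and the Sobolev embedding, $v(s_*)$ satisfies the hypotheses of Theorem~\ref{th:nondeg} with $\delta=\tau^c$. So, for an absolute $c_0$, there are $z_1,\dots,z_4\in\clZ_{c_0j}$ such that
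\[
\Gamma(s)\coloneqq(\phi,L_{z_4}L_{z_3}L_{z_2}L_{z_1}v(s))
\]
satisfies $|\Gamma(s_*)|\ge2$. Interpolating between~\eqref{holder} and~\eqref{poly}, and using~\eqref{packet-bounds}, we get $|\Gamma(s)-\Gamma(s_*)|\le C\tau^{-c}(s-s_*)^{1/4}$ for $s\ge s_*$. Hence $|\Gamma|\ge1$ on $[s_*,s_*+\tau^{c_1}]$, for an absolute $c_1\ge3$.

Call the slot $i$ \emph{active} if $r_i\ge\tau/2+\tau^3$ and $|(\phi,L_{z_4}L_{z_3}L_{z_2}L_{z_1}v(r_i))|\ge1$ for some quadruple in $\clZ_{c_0j}$. This event belongs to $\mathcal F_i$. If $c_*>c_1$, we have shown that every realization has at least $M\coloneqq\tau^{c_1}/(8h)$ active slots.

\emph{Step 2: an active slot is unlikely to hide the state.}
Take $c_*\ge c_0$. Condition on $\mathcal F_i$, suppose that the slot $i$ is active, and take the first quadruple showing this, in some fixed ordering. The slot carries four consecutive time profiles $\sigma_1,\dots,\sigma_4\ge0$ from~\eqref{block}, each of integral $h$. Let $\xi_n$ be the coefficient of $\sigma_nz_n$, and condition also on all other coefficients of the slot.

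Then $F(\xi_1,\dots,\xi_4)=(\phi,v(r_{i+1}))$ is a smooth function, and the evolution over the $n$th quarter of the slot depends only on $\xi_n$. Differentiating each of the four factors by Duhamel's formula, we find
\[
\partial_1\partial_2\partial_3\partial_4F=a_J^4\int\prod_{n=1}^4\sigma_n(s_n)\,\bigl(\phi,R(r_{i+1},s_4)L_{z_4}R(s_4,s_3)\cdots L_{z_1}R(s_1,r_i)U(r_i)\bigr)_\bfH\,\rmd s_1\cdots\rmd s_4.
\]
By Lemma~\ref{lem:freeze}, \eqref{holder} and~\eqref{poly}, the scalar product differs from $(\phi,L_{z_4}L_{z_3}L_{z_2}L_{z_1}v(r_i))$ by at most $C\tau^{-c}h^{1/16}$, for all values of the $\xi_n$. If $c_*>16c$, this is less than $\frac12$ for large $j$. So $|\partial_1\partial_2\partial_3\partial_4F|\ge\frac12(a_Jh)^4=\frac12\eps^{1/4}$ on the whole cube. Let $\mathcal E_i$ be the event $|(\phi,v(r_{i+1}))|\le\eps$. Lemma~\ref{lem:sublevel} gives
\[
\bbP(\mathcal E_i\mid\mathcal F_i)\le3\eps^{3/256}\le q\coloneqq\eps^{1/100}\qquad\text{whenever the slot $i$ is active.}
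\]

\emph{Step 3: one state.}
Let $X_i=q^{-1}1_{\mathcal E_i}$ if the slot $i$ is active, and $X_i=1$ otherwise. Then $X_i$ is $\mathcal F_{i+1}$-measurable and $\mathbb E(X_i\mid\mathcal F_i)\le1$, so $\mathbb E\prod_iX_i\le1$. If all $\mathcal E_i$ occur, then $\prod_iX_i\ge q^{-M}$ by Step~1. Therefore
\begin{equation}\label{smallball}
\bbP\Bigl(\max_{\tau/2\le s\le\tau}|(\phi,v(s))|\le\eps\Bigr)\le\eps^{M/100}.
\end{equation}

\emph{Step 4: all states.}
By~\eqref{ampl}, $\log(1/\eps)=O(j^2)$, so $\rme^{-2/\tau}\le\eps^3$ for large $j$. By Lemma~\ref{lem:slow} and the finite box dimension of $\clK$, the set $\Sigma\times\clK$ contains a nonrandom $\eps^2$-net with at most $\eps^{-\tau^{-12}}$ points. Take also $c_*\ge c_1+13$. The probability that the event in~\eqref{smallball} occurs for some point of the net is then at most $\eps^{M/100-\tau^{-12}}\le\rme^{-1/\tau}$.

Outside this event, every $(U_*,\phi)\in\Sigma\times\clK$ satisfies $\max|(\phi,v(s))|\ge\eps-C\eps^2\ge\eps/2$. By~\eqref{holder}, $|(\phi,v(s))|\ge\eps/4$ on an interval of length $\eps^2\tau^2/C$, and so
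\[
\int_{\tau/2}^\tau(\phi,v(s))^2\,\rmd s\ge\eps^5.
\]
Finally, let $U$ be any nonzero solution of~\eqref{adj} on $[0,\tau]$. If $\norm{U(\tau/2)}{\bfH}\ge\rme^{-2/\tau}\norm{U(0)}{\bfH}$, then $U(\tau/2)$ is a multiple of an element of $\Sigma$, and
\[
\norm{U(\tau)}{\bfH}^2\le C\norm{U(\tau/2)}{\bfH}^2\le\eps^{-6}\int_0^\tau(\phi,v(s))^2\,\rmd s.
\]
Otherwise $\norm{U(\tau)}{\bfH}\le C\rme^{-2/\tau}\norm{U(0)}{\bfH}\le\rme^{-1/\tau}\norm{U(0)}{\bfH}$. In both cases~\eqref{obs} holds.\qed

\section{Exact tracking and stabilizability}\label{sec:control}
We first put~\eqref{obs} in dual form. Let $\mathcal Tu=\int_IS(t_1,t)\phi\,u(t)\,\rmd t$. By~\eqref{obs}, the linear map $(K_j\mathcal T^*U,\rme^{-1/\tau}U)\mapsto S(t_1,t_0)^*U$ extends to a contraction from $L^2(I)\times\bfH$ to $\bfH$. Taking adjoints, we get $S(t_1,t_0)=K_j\mathcal T\Gamma_1+\rme^{-1/\tau}\Gamma_2$, with linear contractions $\Gamma_1\colon\bfH\to L^2(I)$ and $\Gamma_2\colon\bfH\to\bfH$. So, in the linearized system, the input $u=-K_j\Gamma_1Y(t_0)$ gives
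\begin{equation}\label{step}
\norm{u}{L^2(I)}\le K_j\norm{Y(t_0)}{\bfH},\qquad\norm{Y(t_1)}{\bfH}\le\rme^{-1/\tau}\norm{Y(t_0)}{\bfH}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $\log_2K_j=48c_*j(1+\vartheta_{c_*j})$. Choose the sequence in~\eqref{ampl} to grow so slowly that $\vartheta_{c_*j}=o(\inf_{T\le2^{4-j}}\kappa(T))$. Then, for large $j$,
\begin{equation}\label{Kj}
\log K_j=O(j^2),\qquad K_{j+1}\le K_j^{3/2},\qquad K_j^6\le T^{-\kappa(T)}\quad\text{for }T\le2^{4-j}.
\end{equation}

\emph{The prevalent set.}
By Assumption~\ref{ass:act}, $\Pi\clA$ is covered by countably many compact sets $\clK\subset H\setminus\{0\}$ of finite upper box dimension. Let $\clG$ be the set of targets such that, for each of these $\clK$ and all sufficiently large $j$, inequality~\eqref{obs} holds on all $4^j$ dyadic intervals of length $2^{-j}$ in $[0,2^j]$. This set is Borel, because~\eqref{obs} is a closed condition on the target.

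Let $\mathbf z$ be the sum over $J\ge1$ of blocks~\eqref{block} that are $1$-periodic in time, the coefficients with $0\le l<2^J$ being independent and uniform on $[-1,1]$. It is a continuous function on a compact product of intervals, so it ranges in a compact subset of $\clY$. Given $\hy\in\clY$, let $\clB$ be the range of $\hy+\mathbf z$. For a dyadic interval $I$ of length $2^{-j}$, condition on all coefficients except those that are random in Theorem~\ref{th:obs}. For large $j$, that theorem shows that~\eqref{obs} fails for $\hy+\mathbf z$ with probability at most $\rme^{-2^j}$. Since $\sum_j4^j\rme^{-2^j}<\infty$, the Borel--Cantelli lemma gives $\bbP(\hy+\mathbf z\in\clG)=1$.

\emph{The iteration.}
Let $\hy\in\clG$ and $\Phi\in\clA$, let $T$ be small, and let $0\le s\le1/T$. Define $n$ by $2^{3-n}\le T<2^{4-n}$. Let $\theta_n$ be the first multiple of $2^{-n}$ with $\theta_n\ge s$, and put $\theta_{j+1}=\theta_j+2^{1-j}$ for $j\ge n$. These times increase to a limit $\theta_\infty\le s+T\le2^n$. So~\eqref{obs} holds on each $I_j=[\theta_j,\theta_j+2^{-j}]$. On $I_j$ we apply the input of~\eqref{step}, computed from the current state $Y(\theta_j)$. Elsewhere we put $u=0$.

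To prove (ii), let $x_j=\norm{Y(\theta_j)}{\bfV}$. Lemma~\ref{lem:nonlin} on $[s,\theta_n]$ and~\eqref{Kj} give $x_n\le C\norm{Y(s)}{\bfV}\le K_n^{-5}$. Suppose that $x_j\le K_j^{-5}$. On $[\theta_j,\theta_{j+1}]$, the linearized solution issued from $Y(\theta_j)$ is bounded in $\bfV$ by $CK_jx_j$, which is small. We use~\eqref{step}, then~\eqref{basic} on the uncontrolled half of this interval, and then Lemma~\ref{lem:nonlin}. The strong solution extends to $\theta_{j+1}$, and
\[
x_{j+1}\le C2^{j/2}\rme^{-2^j}x_j+CK_j^2x_j^2\le K_j^{-5/2}x_j.
\]
By~\eqref{Kj}, it follows that $x_{j+1}\le K_{j+1}^{-5}$ and $K_{j+1}x_{j+1}\le\frac12K_jx_j$. Thus the induction continues, $Y(t)\to0$ in $\bfV$ as $t\to\theta_\infty$, and
\[
\norm{u}{L^2}\le\sum_{j\ge n}CK_jx_j\le CK_n\norm{Y(s)}{\bfV}\le T^{-\kappa(T)}\norm{Y(s)}{\bfV}.
\]
Extending $Y$ by zero proves (ii).

For (i), use the same input in the linearized system and put $x_j=\norm{Y(\theta_j)}{\bfH}$. Then $x_{j+1}\le C\rme^{-2^j}x_j\le K_j^{-5/2}x_j$ with no smallness condition, and we conclude in the same way.
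\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Start with the feedback force $-\lambda Py$ of~\cite{PR}. By~\eqref{monot}, the Galerkin approximations in the eigenbasis of $A$ satisfy $\frac{\rmd}{\rmd t}\norm{Y}{\bfH}^2+\norm{Y}{\bfV}^2\le0$. The standard passage to the limit (see~\cite[Sect.~4]{PR}) gives a weak solution, weakly continuous in $\bfH$, with $\int_n^\infty\norm{Y}{\bfV}^2\le\rme^{-\gamma_1n}\norm{Y(0)}{\bfH}^2$ for all $n$. So there is $s\in[n,n+1]$ with $\norm{Y(s)}{\bfV}\le\rme^{-\gamma_1n/2}\norm{Y(0)}{\bfH}$.

Put $T=1/(n+1)$. For a suitable $n\le C\log(2+\norm{Y(0)}{\bfH})$ we have $T\le T_0$ and $\norm{Y(s)}{\bfV}\le\rme^{-\log^2(n+1)}=T^{\kappa(T)}$. From time $s$ on, use Theorem~\ref{th:main}(ii) with the actuator $\Phi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stab}]
Let $\mathcal O$ be the set of targets admitting uniformly bounded $F_n$ for which the linearized closed-loop maps $M_n\colon Y(n)\mapsto Y(n+1)$ satisfy $\sup_n\norm{M_n}{\mathcal L(\bfV)}<\rme^{-\mu}$. For such targets the conclusion follows by applying Lemma~\ref{lem:nonlin} on successive unit intervals. The set $\mathcal O$ is open: with the $F_n$ fixed, a change of the target by $\eps$ in $C^1$ changes $M_n$ by $O(\eps)$, uniformly in $n$.

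To prove density, fix $\hy\in\clY$ and take $\clK=\{\Pi\Phi\}$ and $j$ large. For each $n$, Theorem~\ref{th:obs} provides coefficients for which~\eqref{obs} holds on $[n,n+\tau]$. Together they form one block of level $c_*j$, which tends to zero in $\clY$ as $j\to\infty$. For the perturbed target, the input of~\eqref{step}, extended by zero, gives $\norm{M_n}{\mathcal L(\bfV)}\le C\rme^{-1/\tau}$. So this target lies in $\mathcal O$ for large $j$.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}
We prove Theorem~\ref{th:sharp}. By duality, $\clC(s,T)$ is the best constant in
\begin{equation}\label{exact-obs}
\norm{S(s+T,s)^*U}{\bfH}\le\clC(s,T)\norm{(\phi,S(s+T,\cdot)^*U)_\bfH}{L^2(s,s+T)},\qquad U\in\bfH.
\end{equation}

\subsection{The cost is never polynomial}
Let $U(t)=S(s+1,t)^*U_1$. Since $t\mapsto L_{\hy(t)}\in\mathcal L(\bfV,\bfH)$ is smooth, difference quotients in time and~\eqref{basic} show that $U\in C^\infty([s,s+1),\bfH)$. By imposing $m$ linear conditions we find $U_1\ne0$ with $(\phi,U(t))_\bfH=O((t-s)^m)$. By~\eqref{quotient}, $U(s)\ne0$. Applying~\eqref{exact-obs} to $U(s+T)$ gives $\clC(s,T)\ge T^{-m-1/2}/C$ for small $T$. This proves (i).

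\subsection{The fluid at rest is exceptional}
This is the classical obstruction to the moment method~\cite{FR}. Let $\hy=0$, and suppose that $\clC(s,T)<\infty$. By~\eqref{exact-obs}, no eigenfunction of $A$ is orthogonal to $\phi$, so the eigenvalues are simple. By~\eqref{exact-obs} again, $\rme^{-\gamma_1t}$ is not in the closed span of the $\rme^{-\gamma_nt}$, $n\ge2$, in $L^2(0,T)$. However, $V_0\subset\bfV$ and the min-max principle give $\gamma_n\le Cn^{2/d}$. Thus $\sum\gamma_n^{-1}=\infty$, and by the M\"untz theorem this span is all of $L^2(0,T)$. This contradiction proves (ii).

\subsection{The good targets can be meagre}
In the setting of (iii), rotations act orthogonally on $\bfH$ and commute with $A$ and $\Pi$. The field $\phi$ has only the angular frequencies $\pm1$. Targets with finitely many angular frequencies are dense in $\clY$, by Fej\'er averaging over rotations. Fix one, with frequencies of modulus at most $n_0\ge1$, and fix $T>0$.

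Solve~\eqref{adj} on $[0,T]$, starting from the wall mode
\[
v(0)=\nabla^\perp\bigl((1-|x|^2)\operatorname{Re}(x_1+\rmi x_2)^n\bigr)
\]
paired with its trace. This trace has norm $2\sqrt\pi$, and $\norm{v(0)}{W^{1,2}}^2\le Cn$. So $Q(0)\le Cn$, and~\eqref{quotient} gives $\norm{U(T)}{\bfH}\ge\rme^{-Cn}\norm{U(0)}{\bfH}$.

Now expand $U$ by iterating Duhamel's formula. Since $\norm{L_b\rme^{-tA}}{\mathcal L(\bfH)}\le Ct^{-1/2}$, the term with $m$ factors $L_b$ has norm at most $C^{m+1}(m!)^{-1/2}\norm{U(0)}{\bfH}$. Its frequencies have modulus at least $n-mn_0$, so it is orthogonal to $\phi$ unless $m\ge(n-1)/n_0$. Hence, for large $n$,
\[
\sup_{0\le s\le T}|(\phi,v(s))|\le\rme^{-(n\log n)/C}\norm{U(0)}{\bfH}.
\]
Letting $n\to\infty$ in~\eqref{exact-obs} gives $\clC(0,T)=\infty$.

Thus the closed sets $\{\hy\mid\clC(0,N)\le N'\}$, $N,N'\in\mathbb N$, have empty interior. Their union contains every target with $\clC(s,T)<\infty$ for some $s,T$. This proves (iii).\qed

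\subsection{Remarks}
The set $\clG$ depends on $\clA$ and $\kappa$, and the proof gives no test for a given target to belong to it. Unlike the feedback of~\cite{PR}, the inputs are not explicit and the target has to be smooth. Theorem~\ref{th:sharp} concerns the linearization only. We do not know whether an arbitrary single actuator can drive large errors to zero for almost every target.

\end{document}
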